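# Optimal Certificates for Proportionality in Markov Temporal Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov temporal election, the worst deviation ratio measures how far a policy is from being proportional at a state. The known efficient certificate for this ratio can overestimate it by a factor approaching the number $n$ of voters, and by an unbounded factor when some voter has no continuation utility. We determine how accurate an efficient certificate can be. We first give a polynomial-time certificate that is never worse than the known one and is within a factor $1+\ln n$ at every state with positive total entitlement. For a single decision with equal entitlements, we reduce the factor to $\frac12\ln n+O(\ln\ln n)$. We then show that both leading constants are optimal. Unless NP has quasi-polynomial-time algorithms, no efficient certificate achieves $\ln n-(\ln n)^\delta$ in general, for any $\delta>0$. Unless 3SAT with $\nu$ clauses has a randomized $2^{O(\nu^{0.95})}$-time algorithm, the factor for a single decision is optimal up to $O(\ln\ln n)$. Both lower bounds hold for approval preferences and for policies that lie exactly in the fractional Core.

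## 1 Introduction

The fractional Core asks that no group of voters can make all its members better off with another randomized outcome, once their utilities are scaled by the group's share. Anonymous (2026) extended this requirement to Markov temporal elections, in which each decision influences the alternatives available later. There, shares depend on the state, and the strongest objection to a policy at a state $z$ is measured by a deviation ratio $\mathrm{Dev}_z$.

Since $\mathrm{Dev}_z$ is a maximum over coalitions, that paper bounds it by an efficiently computable scalar certificate $\mathrm{PF}_z$. Its Theorem 6.1, in the full form of its Theorem F.2, states that $\mathrm{Dev}_z\le \mathrm{PF}_z\le L_z\mathrm{Dev}_z$ when every voter has positive continuation utility. The factor $L_z$ depends on the entitlements and is attained for every entitlement profile. It equals the harmonic number $\mathrm H_n$ for equal entitlements, but approaches $n$ when the entitlements are widely separated. With one voter of zero continuation utility, no finite factor holds.

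This leaves a basic question: *which of these losses belong to the scalar certificate, and which are unavoidable for any efficient certificate?* We answer it up to lower-order terms.

**Contributions.** We prove two upper bounds and two matching lower bounds.

**A certificate for every state (Section 3).** We give a certificate with factor $1+\ln n$ that needs no assumption on the balance of entitlements or on inactive voters. It never exceeds $\mathrm{PF}_z$, and it comes with a coalition and a deviation that witness the factor. For every fixed $k$, the factor improves to $1+\ln(n/k)$ in polynomial time.

**A sharper certificate for a single decision (Section 4).** For one lottery and equal entitlements, which is the classical setting of proportional fairness, we asymptotically halve the factor $\mathrm H_n$.

**Both factors are optimal (Section 5).** Under the assumptions stated in the abstract, the best polynomial-time factor is $(1+o(1))\ln n$ for Markov temporal elections and $(\frac12+o(1))\ln n$ for a single decision.

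**Related work.** Three lines of work are closest to ours.

*Certificates for the Core.* Ebadian et al. (2024) show that proportional fairness bounds Core violations in randomized social choice. Anonymous (2026) proves the statewise converse described above. For committees and participatory budgeting, Munagala et al. (2022) approximate the Core violation within a logarithmic factor by linear programming. They prove constant-factor hardness, also for fractional committees, and ask whether the gap can be closed. We close the corresponding gap in the present model, including the leading constant.

*Exact verification and pricing.* Anonymous (2026) proves NP-completeness for blocking coalitions of a prescribed size. Martínez Mori & Toriello (2025) show that Core membership with linear utilities is coNP-complete. Neither result excludes a constant-factor certificate. For a single decision, $\mathrm{Dev}_z$ is the objective of pricing one lottery, for which Cheng et al. (2015) study additive approximation.

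*Techniques.* Our upper bounds use partial enumeration and the equal-revenue integral familiar from pricing. Our lower bounds use voters at many scales, as in the hardness of unique coverage (Demaine et al., 2008). The first reduction is an interactive PCP in the spirit of Kalai & Raz (2008). It borrows the halving step of sum-check (Lund et al., 1992), the tensor test of Arora et al. (1998), and the use of a random evaluation to isolate one element of a list (Ben-Sasson et al., 2020). The second starts from Manurangsi's (2026) graph of partial assignments and his counting of literals, subsampled as in Chalermsook et al. (2017). It also uses sparse approximation of lotteries (Althöfer, 1994).

## 2 Markov temporal elections and certificates

We use the model of Anonymous (2026). There are $n$ voters and $H$ rounds, each round with finitely many states. Selecting an available alternative gives every voter a nonnegative utility and determines the distribution of the next state. In an *approval* election, all utilities are $0$ or $1$. An artificial state $z_0$ precedes round 1 and leads to the initial distribution. A policy $\sigma$ chooses a lottery over the alternatives at each state. We write $V_i^\sigma(z)$ for voter $i$'s expected utility from $z$ onward, and $U_i(\sigma)=V_i^\sigma(z_0)$.

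Fix a policy $\pi$ and weights $\lambda_i>0$. Voter $i$ has entitlement $\lambda_iV_i^\pi(z)$, and $B(z)$ is the sum of the entitlements. We consider states with $B(z)>0$, since the deviation ratio is undefined elsewhere. The *active* voters form the set $A(z)=\{i:V_i^\pi(z)>0\}$, of size $n_z$. Their shares are $p_i=\lambda_iV_i^\pi(z)/B(z)$, and $p(S)=\sum_{i\in S}p_i$. The *canonical* weights $\lambda_i=1/U_i(\pi)$ give $p_i=1/n$ at $z_0$.

Let $\mathcal R_z$ be the set of improvement profiles $(V_i^\sigma(z)/V_i^\pi(z))_{i\in A(z)}$ over all policies $\sigma$. It is a linear image of the occupancy polytope, so it is described by a linear program of polynomial size. Define
$$
\operatorname{dev}(r)=\max_{\varnothing\ne S\subseteq A(z)}p(S)\min_{i\in S}r_i=\sup_{t>0}\,t\cdot p(\{i:r_i\ge t\}),
$$
and
$$
\mathrm{Dev}_z=\max_{r\in\mathcal R_z}\operatorname{dev}(r),\qquad
\mathrm{PF}_z=\max_\sigma\frac{\sum_{i=1}^n\lambda_iV_i^\sigma(z)}{B(z)}\ \ge\ \max_{r\in\mathcal R_z}\sum_{i\in A(z)}p_ir_i .
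$$
We always have $\mathrm{Dev}_z\ge1$. Under canonical weights, $\mathrm{Dev}_{z_0}=1$ exactly when $\pi$ lies in the fractional Core.

**Definition 2.1 (Certificate).** A *certificate with factor $\rho$* is a quantity $C_z$ satisfying $\mathrm{Dev}_z\le C_z\le\rho\,\mathrm{Dev}_z$.

Elections, policies and weights are given explicitly with rational data. Running time is measured in the input length, and factors are measured in the number of voters.

## 3 A certificate for every state

The scalar certificate can be dominated by a voter with a tiny share and a huge improvement. A coalition cannot benefit from this, because its value is limited by the improvement of its heaviest member. We therefore guess the heaviest members and cap everyone else at their level.

Number the active voters so that $p_1\ge\dots\ge p_{n_z}$, and fix $k\in[n_z]$. An *anchor* is a nonempty set $J\subseteq A(z)$ with $|J|\le k$. Let $J^+=J\cup\{i\in A(z):i>\max J\}$ if $|J|=k$, and let $J^+=J$ otherwise.

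**Definition 3.1 (Anchored certificate).** $\mathrm{AC}^k_z$ is the largest value, over all anchors $J$, of the linear program
$$
\max_{r,y,t}\ \sum_{i\in J^+}p_iy_i\quad\text{s.t.}\quad r\in\mathcal R_z,\quad 0\le y_i\le\min\{r_i,t\}\ \ (i\in J^+),\quad y_i=t\ \ (i\in J).
$$

**Theorem 3.1.** *At every state with $B(z)>0$ and for every $k\in[n_z]$,*
$$
\mathrm{Dev}_z\le \mathrm{AC}^k_z\le\min\Big\{\mathrm{PF}_z,\ \Big(1+\ln\frac{n_z}{k}\Big)\mathrm{Dev}_z\Big\}.
$$
*The certificate is computed by at most $n_z^k$ linear programs of polynomial size. These also yield a coalition and a deviation of value at least $\mathrm{AC}^k_z/(1+\ln(n_z/k))$.*

*Proof sketch.* Every deviation is feasible for the anchor formed by the coalition's heaviest members. Conversely, the relevant level sets of a feasible solution have shares between $p(J)$ and $(n_z/k)p(J)$. Choosing the best level set loses only the logarithm of this range. See Appendix A.1 for the full proof.

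With $k=1$, Theorem 3.1 replaces a worst-case factor of $n$, or an unbounded one when some voter is inactive, by $1+\ln n$. With $k=2$, the factor is below $\mathrm H_n$, so it also improves the bound for equal entitlements.

## 4 A sharper certificate for a single decision

A *single decision* is an election with one round and one state, evaluated at $z_0$ under canonical weights. Then $\mathcal R_{z_0}$ is the convex hull of the profiles $r^c$ of the alternatives $c$, and we can inspect these one at a time. Let $d_0=\max_c\operatorname{dev}(r^c)$, and define
$$
G_k=\max\Big\{\frac1n\sum_iy_i:\ r\in\mathcal R_{z_0},\ 0\le y\le r,\ y_i\le\frac1k\sum_jy_j\text{ for all }i\Big\},
$$
$$
\mathrm{SC}=\max_{k\in[n]}\min\{\mathrm H_kd_0,\ G_k\}.
$$

**Theorem 4.1.** *For a single decision, $\mathrm{SC}$ is computable in polynomial time, and*
$$
\mathrm{Dev}_{z_0}\le\mathrm{SC}\le\min\Big\{\mathrm{PF}_{z_0},\ \Big(1+\tfrac12\ln n+\tfrac12\ln(1+\ln n)\Big)\mathrm{Dev}_{z_0}\Big\}.
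$$

*Proof sketch.* For coalitions of size $k$, the best single alternative loses about $\ln k$, while the capped program loses about $\ln(n/k)$. The smaller loss is at most about $\frac12\ln n$. See Appendix A.2 for the full proof.

## 5 Why the factors cannot be improved

A Markov temporal election can have exponentially many deterministic policies, so the argument of Section 4 does not extend to it. We first show that no other argument can replace it.

**Theorem 5.1.** *For every $\delta>0$, there is a deterministic quasi-polynomial-time reduction from an NP-complete problem to an approval election and a policy $\pi$ such that, under canonical weights:*

*(i) for a no-instance, $\mathrm{Dev}_{z_0}=1$;*

*(ii) for a yes-instance, $\mathrm{Dev}_{z_0}>\ln n-(\ln n)^\delta$.*

*Hence, unless NP has quasi-polynomial-time algorithms, no polynomial-time certificate has factor $\ln n-(\ln n)^\delta$ for all large $n$.*

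*Proof sketch.* A deviating policy plays the prover in an interactive proof that ends with a random address and a label chosen by the policy. For a yes-instance, the label can be a function of the address. For a no-instance, it is spread over far more values than there are addresses. Voters approve hash values of the label, at hash ranges of many sizes. A determined label satisfies voters at all scales equally, whereas a spread label gives each scale a different utility. See Appendix B for the full proof.

We next show that the constant $\frac12$ is the right one for a single decision.

**Theorem 5.2.** *There are a constant $C$ and a randomized reduction, running in time $2^{O(\nu^{0.95})}$, from 3SAT with $\nu$ clauses to a single decision with approval preferences and a policy $\pi$, such that with probability $1-o(1)$:*

*(i) if the formula is unsatisfiable, then $\mathrm{Dev}_{z_0}=1$;*

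*(ii) if the formula is satisfiable, then $\mathrm{Dev}_{z_0}>\frac12\ln n-C\ln\ln n$.*

*Hence, unless 3SAT has a bounded-error algorithm running in time $2^{O(\nu^{0.95})}$, no polynomial-time certificate for single decisions has factor $\frac12\ln n-C\ln\ln n$ for all large $n$.*

*Proof sketch.* Without chance moves, a deviation may concentrate on a few alternatives. Each voter therefore screens both an index and a label, at rates whose product is the same at all scales. For an unsatisfiable formula, a voter's utility is then close to a random variable that decreases in convex order along the scales. A telescoping sum shows that all scales together are worth only one. See Appendix C for the full proof.

The assumption in Theorem 5.2 follows from the randomized form of the Almost-Exponential Time Hypothesis (Manurangsi, 2026). Neither theorem assumes the Exponential Time Hypothesis.

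## 6 Conclusion and future work

Unequal entitlements and inactive voters do not make proportionality harder to certify in the worst case, while sequential structure doubles the optimal factor. Our certificates assume known transitions and solve linear programs, which costs more than one Bellman pass. Our lower bounds use elections of size quasi-polynomial in $n$ and assumptions stronger than $\mathrm P\ne\mathrm{NP}$. It remains open whether the same thresholds are NP-hard, and which constant is optimal for a single decision with unequal entitlements.

## A Omitted proofs for Sections 3 and 4

Write $x^+=\max\{x,0\}$ for a real number $x$, and $\ln^+x=\max\{\ln x,0\}$. Both proofs use the following estimate.

**Lemma A.1 (Truncation).** *Let $r\ge0$ and $d\ge\operatorname{dev}(r)$ with $d>0$. For every nonempty $T\subseteq A(z)$ and $t>0$,*
$$
\sum_{i\in T}p_i\min\{r_i,t\}\le d\Big(1+\ln^+\frac{p(T)\,t}{d}\Big).
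$$

*Proof.* The left-hand side equals $\int_0^tp(\{i\in T:r_i\ge u\})\,du$. The integrand is at most $\min\{p(T),d/u\}$. Integrating, with a split at $u=d/p(T)$, gives the bound. □

### A.1 Proof of Theorem 3.1

Let $S$ and $r$ attain $\mathrm{Dev}_z$, and let $t=\min_{i\in S}r_i$. Let $J$ consist of the first $\min\{k,|S|\}$ members of $S$. Then $J\subseteq S\subseteq J^+$. Setting $y_i=t$ on $S$ and $y_i=0$ elsewhere is feasible and has value $p(S)t$. Hence $\mathrm{AC}_z^k\ge\mathrm{Dev}_z\ge1$. Every feasible solution has value at most $\sum_ip_ir_i\le\mathrm{PF}_z$.

Now let $(J,r,y,t)$ attain $\mathrm{AC}_z^k$, and put $d=\operatorname{dev}(r)$. Both $t$ and $d$ are positive. Since $r_i\ge t$ on $J$, we have $p(J)t\le d$.

If $|J|=k$, every voter in $J^+\setminus J$ has share at most $p(J)/k$, so $p(J^+)\le(n_z/k)p(J)$. The same inequality is trivial if $|J|<k$. Lemma A.1 with $T=J^+$ now gives
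$$
\mathrm{AC}_z^k\le d\,(1+\ln(n_z/k)).
$$
Finally, $d\le\mathrm{Dev}_z$. A coalition attaining $d$ is found by sorting $r$, and the deviation is read from the occupancies. There are at most $n_z^k$ anchors. □

### A.2 Proof of Theorem 4.1

Computing $\mathrm{SC}$ takes one sort per alternative and $n$ linear programs. Clearly $G_k\le\mathrm{PF}_{z_0}$ for every $k$.

Let $S$ and $r$ attain $\mathrm{Dev}_{z_0}=kt/n$, where $k=|S|$ and $t=\min_{i\in S}r_i$. The vector $y=t\mathbf 1_S$ shows that $G_k\ge kt/n$. By averaging, some alternative $c$ has $\sum_{i\in S}r_i^c\ge kt$. The $j$th largest entry of $r^c$ is at most $nd_0/j$, so $kt/n\le\mathrm H_kd_0$. Hence $\mathrm{Dev}_{z_0}\le\mathrm{SC}$.

For the factor, let $k$ attain $\mathrm{SC}$, let $(r,y)$ attain $G_k$, and put $d=\max\{d_0,\operatorname{dev}(r)\}$. Then $0<d\le\mathrm{Dev}_{z_0}\le\mathrm{SC}\le G_k$. Write $x=\mathrm{SC}/d$ and $x'=G_k/d$, so that $1\le x\le x'$.

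Since $y_i\le\min\{r_i,nG_k/k\}$, Lemma A.1 gives $x'\le1+\ln(nx'/k)$. The function $u-\ln u$ increases on $[1,\infty)$, and therefore
$$
x-\ln x\le1+\ln(n/k).
$$
Also $x\le\mathrm H_k\le1+\ln k$. Adding the two inequalities yields
$$
2x\le2+\ln n+\ln x\le2+\ln n+\ln(1+\ln n). \qquad\square
$$

## B Proof of Theorem 5.1

Notation introduced in this appendix is local to it. We reduce from positive 1-in-3-SAT, which is NP-complete (Schaefer, 1978). Given triples from $[\nu]$, it asks for $x\in\{0,1\}^\nu$ with exactly one $1$ in every triple. By adding unused variables, we may assume that $\nu$ is large. We use two published results.

**Fact B.1 (Kalev & Ta-Shma, 2022).** *Let $q$ be prime and $15\le s\le d\le q$. Identify $\mathbb F_q^d$ with the polynomials of degree below $d$. For $y\in\mathbb F_q$, define the linear map $C_y(w)=(w(y),w'(y),\dots,w^{(s-1)}(y))$. Then every $W\subseteq\mathbb F_q^d$ satisfies*
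$$
\sum_{y\in\mathbb F_q}|C_y(W)|\ge|W|\Big(q-\frac{d(s+1)}2\,(q|W|)^{1/(s+1)}\Big).
$$

**Fact B.2 (Strong extractors; Guruswami et al., 2009).** *There is a constant $c_0$ with the following property. For $\eta\in(0,\frac12)$ and $c_0\log(b/\eta)\le k\le b$, there is a polynomial-time map $\mathrm{Ext}:\{0,1\}^b\times Y\to\{0,1\}^{\lfloor k/2\rfloor}$ with $|Y|\le(b/\eta)^{c_0}$. If $X$ takes no value with probability above $2^{-k}$, then the total variation distance of $\mathrm{Ext}(X,g)$ from uniform, averaged over $g\in Y$, is at most $\eta$.*

### B.1 A game whose labels cannot be confined to lists

**Parameters.** Fix an integer $c\ge3$ with $c\delta>2$, and a prime $q\in[\nu^5,2\nu^5]$. Let
$$
L=\lceil\log_2\nu\rceil^c,\qquad D=\lceil2\log_2\nu\rceil,\qquad s=18L,\qquad\mathbb K=\mathbb F_{q^{35L}}.
$$
For $0\le j\le D$, let $E_j=\mathbb F_q^{d_j}$ with $d_j=2s+2^{D-j+1}$. Then $\nu^2\le d_0\le5\nu^2$ and $d_{j+1}=d_j/2+s$. For $j<D$, split $w\in E_j$ into halves $w_{\rm L},w_{\rm R}$, and define the injective linear map
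$$
T_y:E_j\to E_{j+1}^2,\qquad T_y(w)=\big((w_{\rm L},C_y(w)),\ (w_{\rm R},0)\big).
$$

For $\theta\in\mathbb K$, the *fingerprint* of a vector $v$ over $\mathbb F_q$ is $F_\theta(v)=\sum_iv_i\theta^i$. It is $\mathbb F_q$-linear in $v$. Counting roots gives the following property.

> (F) Fix at most $2^{34L}$ nonzero vectors of length at most $11\nu^2$. For uniform $\theta$, the probability that one of them has fingerprint zero is at most $1/q$.

**The game.** One player, who sees all earlier moves, plays against chance. All chance moves are uniform and independent. The game maintains a *claim* $\Gamma_j\subseteq E_j$, which is an affine subspace over $\mathbb F_q$ or the empty set.

In the opening, chance draws $\alpha,\beta\in\mathbb K$, and the player names $b_0\in\mathbb K$. Read the first $\nu^2$ coordinates of $w\in E_0$ as a matrix $(w_{ik})$. The claim $\Gamma_0$ consists of all $w$ whose diagonal entries sum to $1$ on every triple and which satisfy
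$$
\sum_iw_{ii}\alpha^i=b_0,\qquad\sum_{i,k}w_{ik}\alpha^i\beta^k=b_0\sum_kw_{kk}\beta^k .
$$

Each stage $j=0,\dots,D-1$ has two steps.

1. Chance draws $\theta\in\mathbb K$, the player names $b\in\mathbb K$, and chance draws $y\in\mathbb F_q$. Let
$$\Gamma'=\{T_y(w):w\in\Gamma_j,\ F_\theta(w)=b\}.$$
By Gaussian elimination, write $\Gamma'=\{(v_0,v_1):M_0v_0+M_1v_1=h\}$, using at most $2d_{j+1}+1$ equations over $\mathbb F_q$.

2. Chance draws $\theta'\in\mathbb K$. The player names $b_{00},b_{01},b_{10},b_{11}\in\mathbb K$ subject to $b_{00}+b_{11}=F_{\theta'}(h)$. Chance then draws $t\in\mathbb F_q$, and
$$\Gamma_{j+1}=\{v\in E_{j+1}:F_{\theta'}(M_iv)=b_{i0}+tb_{i1}\text{ for }i=0,1\}.$$

At the end, the player names a *label* $a\in E_D$, which is *valid* if $a\in\Gamma_D$. The *address* $u$ is the sequence of the $D$ pairs $(y,t)$. Under every strategy, it is uniform on $\mathcal U=\mathbb F_q^{2D}$, a set of size $2^{O(\log^2\nu)}$. The whole game tree can be constructed in time $2^{O(L\log^2\nu)}$.

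**Lemma B.3.** *(i) For a yes-instance, some strategy always names a valid label that depends only on the address.*

*(ii) For a no-instance, fix any lists $\mathcal L_u\subseteq E_D$ of size at most $2^{7L}$, one for each address. Under every strategy, the label is valid and lies in $\mathcal L_u$ with probability at most $1/\nu$.*

*Proof.* (i) Let $x$ be a solution, and let $w^0$ be $xx^\top$ padded with zeros. Naming $b_0=\sum_ix_i\alpha^i$ gives $w^0\in\Gamma_0$. In stage $j$, name $b=F_\theta(w^j)$. With $(v_0,v_1)=T_y(w^j)$, name $b_{ik}=F_{\theta'}(M_iv_k)$. This move is legal, and $w^{j+1}=v_0+tv_1$ lies in $\Gamma_{j+1}$. The label $w^D$ is therefore valid, and it depends only on the address.

(ii) *Extending the lists.* We define a list $\mathcal L_u\subseteq E_j$ for every address prefix $u$ of length $j$, by backward induction. It will have size at most $2^{7L}q^{2(D-j)}\le2^{8L}$.

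Suppose that the lists $\mathcal L_{u,y,t}$ have size at most $\ell\le2^{8L}$. Let $\mathcal P_y$ be the set of pairs $(v_0,v_1)$ such that $v_0+tv_1\in\mathcal L_{u,y,t}$ for at least two values of $t$. Two such values and their list elements determine the pair, so $|\mathcal P_y|\le(q\ell)^2$. Put $W_y=T_y^{-1}(\mathcal P_y)$ and $W=\bigcup_yW_y$. Then $|W|\le q^3\ell^2\le2^{17L}$. Define
$$
\mathcal L_u=\{w:\ w\in W_y\text{ for at least }2\nu^3\text{ values of }y\}.
$$

For $w\in W_y$, the vector $C_y(w)$ forms the last $s$ coordinates of an element of some $\mathcal L_{u,y,t}$. Hence $|C_y(W_y)|\le q\ell$. Since $q|\mathcal L_u|\le q|W|\le2^s$ and $d_j(s+1)\le\nu^3$, Fact B.1 gives
$$
(q-\nu^3)|\mathcal L_u|\le\sum_y|C_y(\mathcal L_u)|\le\sum_y\big(|C_y(W_y)|+|\mathcal L_u\setminus W_y|\big)\le q^2\ell+(q-2\nu^3)|\mathcal L_u|.
$$
Thus $|\mathcal L_u|\le q^2\ell$, as required. All these sets depend only on the address prefix and not on the other moves.

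Say that there is a *hit* at $j$ if $\Gamma_j$ meets the list of the current prefix. It suffices to bound the probability of a hit at $D$.

*The opening.* Let $w$ belong to the list of the empty prefix and satisfy the triple equations. We cannot have $w_{ik}=w_{ii}w_{kk}$ for all $i,k$, because the diagonal would then be a Boolean solution. If $w\in\Gamma_0$, then $(\alpha,\beta)$ is a root of the nonzero polynomial $\sum_{i,k}(w_{ik}-w_{ii}w_{kk})\alpha^i\beta^k$. By the Schwartz–Zippel lemma, a hit at $0$ has probability at most $2^{8L}\cdot2\nu/|\mathbb K|\le1/q$.

*One stage.* Condition on a history up to the start of stage $j$, with prefix $u$ and no hit at $j$. By (F), $F_\theta$ is injective on $W$ except with probability $1/q$. In that case, whatever $b$ is named, at most one $w\in W\cap\Gamma_j$ has $F_\theta(w)=b$. Such a $w$ is not in $\mathcal L_u$, so it lies in $W_y$ with probability below $2\nu^3/q$. Outside these two events, $\Gamma'\cap\mathcal P_y=\varnothing$.

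Assume that this holds. By (F), except with probability $1/q$,
$$
F_{\theta'}(M_0v_0+M_1v_1-h)\ne0\qquad\text{for all }(v_0,v_1)\in\mathcal P_y. \tag{1}
$$
Assume (1) and fix the player's move. Suppose that two values of $t$ would give a hit at $j+1$. Interpolating the two list elements gives $(v_0,v_1)\in\mathcal P_y$ such that
$$
F_{\theta'}(M_iv_0)+tF_{\theta'}(M_iv_1)=b_{i0}+tb_{i1}\qquad(i=0,1)
$$
at both values of $t$. Hence $F_{\theta'}(M_iv_k)=b_{ik}$ for all $i,k$. Since $b_{00}+b_{11}=F_{\theta'}(h)$, this contradicts (1). So at most one value of $t$ gives a hit.

Altogether, a hit at $D$ has probability at most $(1+D(2\nu^3+3))/q\le1/\nu$. □

### B.2 The election

**Voters.** Encode labels as bit strings of length $\Theta(L\log\nu)$. Apply Fact B.2 with $k=6L$ and $\eta=L^{-3}$, and read the output as an integer below $2^{3L}$. Then $|Y|=L^{O(1)}$.

For each *scale* $l\in[L^2]$, let $R_l=\lceil Le^{l/L}\rceil\le2^{2L}$. Since $1/(1-e^{-1/L})\le L+1$, we have
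$$
\sum_{l'\le l}R_{l'}\le(1+1/L)(L+1)R_l\le(L+3)R_l. \tag{2}
$$
There is one voter $(u,g,l,k)$ for each $u\in\mathcal U$, $g\in Y$, $l\in[L^2]$ and residue $k$ modulo $R_l$. With $G=|\mathcal U||Y|$, we have $n=G\sum_lR_l$, and so
$$
L\le\ln n\le L+O(\log^2\nu). \tag{3}
$$

**States and approvals.** Round 1 has one state with two alternatives, both approved by nobody.

The *default* alternative leads, with probability $\rho=G(L+7)/(n|\mathcal U|)\le1$, to a state whose only alternative is approved by everyone. Nothing else on this branch is approved, and forced rounds pad it to the common horizon.

The other alternative starts the game. Its states are the histories at which the player moves, its alternatives are the legal moves, and its transitions are the chance moves. In the game, voter $(u,g,l,k)$ approves only the following final moves: a valid label $a$ at address $u$ with $\mathrm{Ext}(a,g)\equiv k\pmod{R_l}$.

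The policy $\pi$ selects the default, so $U_i(\pi)=\rho$ for all $i$. For a policy that enters the game, let $f_i$ be the probability that voter $i$ approves the final move, conditional on the address being hers. Her utility is $f_i/|\mathcal U|$. A coalition $S$ therefore has deviation value
$$
\frac{|S|}{n}\min_{i\in S}\frac{f_i}{|\mathcal U|\rho}=\frac{|S|\min_{i\in S}f_i}{G(L+7)}. \tag{4}
$$

**Yes-instances.** Under the strategy of Lemma B.3(i), for each $(u,g,l)$ one residue has $f_i=1$. These $GL^2$ voters show that $\mathrm{Dev}_{z_0}\ge L^2/(L+7)>L-7$. By (3) and $c\delta>2$, this exceeds $\ln n-(\ln n)^\delta$ for large $\nu$.

**No-instances.** Fix a strategy. Call a label *heavy* at $u$ if, conditional on address $u$, it is named and valid with probability above $2^{-7L}$. Call it *light* otherwise. There are at most $2^{7L}$ heavy labels per address. By Lemma B.3(ii), a valid heavy label is named with probability at most $1/\nu$.

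At each address, one of two cases holds. Either valid light labels have total conditional probability below $2^{-L}$, or their normalized distribution gives no label probability above $2^{-6L}$. In the second case, Fact B.2 applies to that distribution. Moreover, a uniform integer below $2^{3L}$ is within distance $2^{-L}$ of uniform modulo $R_l$.

Let $e_i=(f_i-1/R_l)^+$ for a voter $i$ at scale $l$. The preceding bounds show that the sum of $e_i$ over the voters of one scale is at most
$$
G\,(1/\nu+2^{-L}+\eta+2^{-L})\le2\eta G .
$$
Summing over the scales gives $\sum_ie_i\le2G/L$.

Let $S$ be a coalition with $f=\min_{i\in S}f_i>0$. By (2), at most $G(L+3)/((1-1/L)f)$ voters have $1/R_l\ge(1-1/L)f$. Every other member of $S$ has $e_i\ge f/L$, so there are at most $2G/f$ of them. Thus
$$
|S|f\le G\Big(\frac{L+3}{1-1/L}+2\Big)\le G(L+7).
$$
By (4), every profile $r$ obtained in the game has $\operatorname{dev}(r)\le1$.

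A general policy has profile $(1-\gamma)\mathbf 1+\gamma r$ for such an $r$ and some $\gamma\in[0,1]$. Its deviation value is at most $1-\gamma+\gamma\operatorname{dev}(r)\le1$. Hence $\mathrm{Dev}_{z_0}=1$.

The construction takes quasi-polynomial time, and a certificate with the stated factor separates the two cases. □

## C Proof of Theorem 5.2

Notation introduced in this appendix is local to it. We use the following form of the PCP theorem.

**Fact C.1 (Dinur, 2007).** *There are constants $d,\gamma_0>0$ and a polynomial-time map from 3SAT formulas with $\nu$ clauses to 3CNF formulas with $m\le\nu\,\mathrm{polylog}\,\nu$ variables, each occurring in at most $d$ clauses. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates at least $\gamma_0m$ clauses.*

By taking disjoint copies, we may assume that $m\ge\nu$ and that $m$ is large. Set
$$
P=\lceil m^{1/10}\rceil,\quad L=\lceil m^{1/200}\rceil,\quad\Lambda=2^L,\quad\eta=L^{-3},\quad s=L^5,\quad q=m^3,\quad\Delta=sq,\quad M=\Lambda^4 .
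$$
Every fixed polynomial in $m$ is $\Lambda^{o(1)}$.

### C.1 The alternatives

A *color* is a pair $(j,y)\in[s]\times[q]$, and $j$ is its *position*. Let $\theta=(1-1/P)^m$. For every color, create $K=\lceil m/\theta\rceil$ *atoms*. Each atom independently receives a random set of literals, which contains each of the $2m$ literals independently with probability $1/P$. Atoms remain distinct even if their sets coincide.

A set of literals is *forbidden* if it is a complementary pair, or if it consists of the negations of the literals of a clause. An atom is *valid* if it contains no forbidden set. Two distinct valid atoms are *adjacent* if their union contains no complementary pair.

For every *index* $v\in[M]$, independently draw a uniform word $(v_1,\dots,v_s)\in[q]^s$. We say that $v$ *uses* the colors $(j,v_j)$. A *proposal* is a tuple $(v,a_1,\dots,a_s)$ in which $a_j$ is a valid atom of color $(j,v_j)$ and the atoms are pairwise adjacent. There are at most $MK^s=2^{O(m^{0.925})}$ proposals.

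**Lemma C.2.** *Suppose the formula is unsatisfiable. With probability $1-o(1)$, every nonempty set of at most $\Lambda^4$ valid atoms contains an atom with fewer than $m^2$ neighbors in the set.*

*Proof.* Let $A$ be a set of exactly $m$ literals. Take a maximal family of $f$ disjoint forbidden subsets of $A$. Removing them leaves a partial assignment of at least $m-3f$ variables that falsifies no clause. Any extension violates at most $3fd$ clauses, so $f\ge\gamma_0m/(3d)$.

Let $T=sqK$ be the number of atoms, and let $\delta=\exp(-m^{0.6})$. Since $T\theta$ is polynomial in $m$, a random atom satisfies
$$
\Pr[\text{it is valid and contained in }A]\le\theta(1-P^{-3})^f\le\delta/T. \tag{5}
$$
By monotonicity, the bound $\delta/T$ holds whenever $|A|\le m$. Let $t=\lceil\sqrt m\rceil$. By a union bound, except with probability $4^m\delta^t=o(1)$, the union of any $t$ valid atoms has more than $m$ literals.

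Suppose this holds, and that some set of $\ell\le\Lambda^4$ valid atoms has minimum degree at least $m^2$. In a random order of the set, each atom has fewer than $t$ earlier neighbors with probability at most $t/m^2\le1/m$. So there is an order in which all but at most $\ell/m$ atoms have $t$ designated earlier neighbors. Each of these atoms is valid and avoids the negations of the more than $m$ literals in its designated neighbors. It thus lies in a set of fewer than $m$ literals determined by earlier atoms.

We bound the probability that such a configuration exists. There are at most $T^\ell$ sequences of distinct atoms and at most $(2\ell^t)^\ell$ patterns of designations. Fix both, and expose the atoms in order. By (5), each atom with designated neighbors meets its requirement with conditional probability at most $\delta/T$. The total probability is therefore at most
$$
\sum_{\ell=1}^{\Lambda^4}\big(2\ell^t\,T^{1/m}\,\delta^{1/2}\big)^\ell=o(1),
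$$
because $T^{1/m}\le2$ and $t\ln\ell=O(m^{0.505})$. □

**Lemma C.3.** *With probability $1-o(1)$, both of the following hold.*

*(i) Every color is used by at least $(1-1/L)M/q$ indices.*

*(ii) For every set $Q$ of at most $m^2$ colors, fewer than $\Delta$ indices use at least $L^2$ colors of $Q$.*

*Proof.* Part (i) follows from Chernoff's bound. For part (ii), a given index uses $L^2$ colors of $Q$ with probability at most $(sm^2/q)^{L^2}\le2^{-L^2}\le M^{-2}$. A union bound over $Q$ and over sets of $\Delta$ indices gives failure probability at most $2^{sq}M^{-\Delta}=o(1)$. □

From now on, assume the conclusions of Lemma C.3 and, in the unsatisfiable case, of Lemma C.2. In the satisfiable case, fix a satisfying assignment, and assume that every color has a *true* atom, one containing only true literals. This fails with probability at most $sqe^{-m}$.

**Lemma C.4.** *Suppose the formula is unsatisfiable, and let $X$ be a set of at most $\Lambda^4$ valid atoms. There are sets $V(a)\subseteq[M]$ of size at most $\Delta$, for $a\in X$, such that every proposal $(v,a_1,\dots,a_s)$ has at most $\eta s$ positions $j$ with $a_j\in X$ and $v\notin V(a_j)$.*

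*Proof.* Apply Lemma C.2 repeatedly to order $X$ so that each atom has fewer than $m^2$ later neighbors. Let $V(a)$ consist of the indices that use at least $L^2$ colors of later neighbors of $a$. Lemma C.3(ii) bounds its size.

The atoms of a proposal are pairwise adjacent and have distinct colors, all used by its index $v$. Among those in $X$, all but the last $L^2=\eta s$ therefore satisfy $v\in V(a_j)$. □

### C.2 A random voter

Let $\kappa=\eta/(\Delta\Lambda)$. The alternatives of the election are the proposals, together with $Z=\Lambda/(\eta\kappa)$ *defaults*. The policy $\pi$ is uniform on the defaults.

A random voter draws a scale $R\in[\Lambda]$ and a position $j\in[s]$ uniformly. She then draws independent bits $\xi_v$ of mean $\kappa R$ for the indices, and $\zeta_a$ of mean $1/R$ for the atoms. She approves a proposal $(v,a_1,\dots,a_s)$ exactly when $\xi_v\zeta_{a_j}=1$. She also approves $R$ distinct defaults, chosen uniformly.

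For a lottery $x$, let $W$ be her utility, and define her *score* as
$$
\varphi(x)=\frac{\Lambda W}{\kappa R}\in[0,\Phi],\qquad\Phi=\Lambda/\kappa .
$$
Her utility under $\pi$ is $R/Z$, so her improvement ratio is $\varphi(x)/\eta$.

**Lemma C.5.** *If the formula is satisfiable, there are a lottery $x$ and a threshold $t\le\Lambda$ with $t\Pr[\varphi(x)\ge t]\ge\ln\Lambda-O(\ln m)$.*

*Proof.* Fix one true atom of each color. True atoms are valid and pairwise adjacent, so they give one proposal for each index. Let $x$ be uniform on these $M$ proposals.

Condition on $R$ and $j$. With probability $1-(1-1/R)^q\ge q/(R+q)$, one of the $q$ fixed atoms at position $j$ has $\zeta_a=1$. Take the first such atom. The number of indices that use its color and have $\xi_v=1$ is binomial, with mean at least $(1-1/L)\kappa RM/q\ge\Lambda^2$. By Chebyshev's inequality, it is at least $1-1/L$ times its mean with probability at least $1-1/L$. In that case, $\varphi(x)\ge t:=(1-1/L)^2\Lambda/q$. Averaging over $R$ gives
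$$
t\Pr[\varphi(x)\ge t]\ge(1-1/L)^3\sum_{R=1}^\Lambda\frac1{R+q}\ge\ln\Lambda-O(\ln m).\qquad\square
$$

**Lemma C.6.** *If the formula is unsatisfiable, then $t\Pr[\varphi(x)\ge t]\le1+7/L$ for every lottery $x$ and every $t>0$.*

*Proof.* Let $\mu(v,a)$ be the mass that $x$ puts on proposals with index $v$ that contain $a$, and let $\mu(a)=\sum_v\mu(v,a)$. At each position, these masses sum to at most $1$.

Call $a$ *heavy* if $\mu(a)>\Lambda^{-3}$, and *light* otherwise. There are at most $s\Lambda^3\le\Lambda^4$ heavy atoms, so Lemma C.4 applies to them. For heavy $a$, call the pair $(v,a)$ *regular* if $v\in V(a)$, and *exceptional* otherwise. By Lemma C.4, the mass of the exceptional pairs at position $j$, averaged over $j$, is at most $\eta$.

*Step 1: decoupling.* Fix $R$ and $j$. Sums over $a$ range over the atoms at position $j$. The voter's utility from proposals is $\sum_{v,a}\mu(v,a)\xi_v\zeta_a$. We compare it with
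$$
W'_R=\sum_{v,a}\mu(v,a)\,\xi_v\,\zeta_{v,a},
$$
where the bits $\zeta_{v,a}$ have mean $1/R$ and are independent of each other and of $\xi$.

Couple the two sums by setting $\zeta_a=\zeta_{v(a),a}$. Here $v(a)$ is the least $v\in V(a)$ with $\xi_v=1$ if $a$ is heavy and such an index exists, and $v(a)=1$ otherwise. Given $\xi$, the bits $\zeta_a$ are independent with mean $1/R$, so the voter has the correct distribution. We bound the four contributions to $\mathbb E(W-W'_R)^+$.

- Defaults contribute at most $R/Z\le\eta\kappa$.
- Exceptional pairs contribute at most $\kappa$ times their mass. This is at most $\eta\kappa$ on average over $j$.
- A regular pair contributes only if $\xi_v=\zeta_a=1$ and another index $v'\in V(a)$ has $\xi_{v'}=1$. This has probability at most $\kappa\cdot\Delta\kappa R\le\eta\kappa$.
- Given $\xi$, the light parts of the two sums have the same mean. Each has variance at most $\sum_{a\text{ light}}\mu(a)^2\le\Lambda^{-3}$. They contribute at most $2\Lambda^{-3/2}\le2\eta\kappa$.

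Put $\varphi'=\Lambda W'_R/(\kappa R)$. Averaging over $j$ and $R$ gives
$$
\mathbb E(\varphi(x)-\varphi')^+\le5\eta\,\mathrm H_\Lambda\le5/L^2. \tag{6}
$$

*Step 2: convex order.* Fix $j$, and let $g_R(y)=\mathbb E(W'_R-y)^+$. We claim that $g_{R+1}(y)\le g_R(y)$ for every $y$ and every $R<\Lambda$.

Draw independent bits $\xi'_v$ of mean $\kappa(R+1)$, $\zeta_{v,a}$ of mean $1/R$, and $\chi_{v,a}$ of mean $R/(R+1)$. Put $w_{v,a}=\mu(v,a)\xi'_v\zeta_{v,a}$ and $w_v=\sum_aw_{v,a}$. For every $v$ with $w_v>0$, independently choose an atom $a(v)$ with probabilities $w_{v,a}/w_v$. Define
$$
X=\sum_{v:\,w_v>0}w_v\,\chi_{v,a(v)},\qquad X'=\sum_{v,a}w_{v,a}\,\chi_{v,a}.
$$
The sum $X$ retains each index independently with probability $R/(R+1)$, so it has the distribution of $W'_R$. The sum $X'$ retains each pair independently with that probability, so it has the distribution of $W'_{R+1}$. Moreover, $X'=\mathbb E[X\mid w,\chi]$. Jensen's inequality proves the claim.

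*Step 3: telescoping.* For every $h>0$,
$$
h\Pr[W'_R\ge hR]\le g_R(h(R-1))-g_R(hR).
$$
Summing over $R$ and using Step 2 gives
$$
h\sum_{R=1}^\Lambda\Pr[W'_R\ge hR]\le g_1(0)+\sum_{R=1}^{\Lambda-1}\big(g_{R+1}(hR)-g_R(hR)\big)\le\mathbb EW'_1\le\kappa .
$$
Taking $h=t\kappa/\Lambda$ and averaging over $j$ shows that $t\Pr[\varphi'\ge t]\le1$ for all $t>0$.

If $\varphi(x)\ge t$, then either $\varphi'\ge(1-1/L)t$ or $\varphi(x)-\varphi'\ge t/L$. By (6) and Markov's inequality,
$$
t\Pr[\varphi(x)\ge t]\le\frac1{1-1/L}+\frac5L\le1+\frac7L.\qquad\square
$$

### C.3 Sampling the electorate

To preserve the leading constant, the number of sampled voters must be nearly linear in $\Phi$.

**Lemma C.7.** *There is an absolute constant $c$ with the following property. Let $\varphi$ be a random linear function from the lotteries on $\mathcal C$ to $[0,\Phi]$, where $|\mathcal C|\ge2$ and $\Phi\ge1$. Let $0<\varepsilon\le1/10$, and suppose that $t\Pr[\varphi(x)\ge t]\le1+7\varepsilon$ for all $x$ and $t$. Draw*
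$$
n_1\ge c\,\Phi\,\varepsilon^{-4}\ln(\Phi/\varepsilon)\ln|\mathcal C|
$$
*independent copies, with empirical distribution $\widehat\Pr$. With probability at least $1-\varepsilon$, we have $t\,\widehat\Pr[\varphi(x)\ge t]\le1+c\varepsilon$ for all $x$ and $t$.*

*Proof.* Thresholds outside $[1,\Phi]$ are trivial. At the cost of a factor $1+\varepsilon$, it suffices to treat the at most $2\Phi/\varepsilon$ powers of $1+\varepsilon$ in this interval. Fix such a $t$, and let $k=\lceil3\Phi\ln(2\Phi/\varepsilon)/(\varepsilon^2t)\rceil$.

For an average $\hat x$ of $k$ point masses, let $E(\hat x)$ be the event $\varphi(\hat x)\ge(1-\varepsilon)t$. If $\Pr[E(\hat x)]\le3/t$, then by Bernstein's inequality,
$$
\widehat\Pr[E(\hat x)]\le\Pr[E(\hat x)]+\varepsilon/t \tag{7}
$$
fails with probability at most $\exp(-n_1\varepsilon^2/(7t))$. For large $c$, the number of choices of $\hat x$ is at most $|\mathcal C|^k\le\exp(n_1\varepsilon^2/(14t))$, and $\exp(-n_1\varepsilon^2/(14t))\le\varepsilon^2/(2\Phi)$. Thus, with probability at least $1-\varepsilon$, (7) holds for all these $t$ and $\hat x$.

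Fix such a sample and any lottery $x$. Let $\hat x$ be the average of $k$ independent draws from $x$. For a fixed $\varphi$ with $\varphi(x)\ge t$, the event $E(\hat x)$ fails with probability at most
$$
\exp(-k\varepsilon^2t/(3\Phi))\le\varepsilon/(2t),
$$
by Chernoff's bound. For a fixed $\varphi$ with $\varphi(x)<(1-2\varepsilon)t$, it holds with at most the same probability, by Bernstein's inequality.

Average the first statement under $\widehat\Pr$ and the second under $\Pr$, and add. It follows that some $\hat x$ satisfies both
$$
\widehat\Pr[\varphi(x)\ge t]\le\widehat\Pr[E(\hat x)]+\frac\varepsilon t
\qquad\text{and}\qquad
\Pr[E(\hat x)]\le\frac{1+7\varepsilon}{(1-2\varepsilon)t}+\frac\varepsilon t\le\frac3t .
$$
Combining these with (7) proves the lemma. □

*Proof of Theorem 5.2.* Sample $n_1=\Phi m^2$ independent voters as in Appendix C.2. This meets the requirement of Lemma C.7 with $\varepsilon=1/L$, since $\ln|\mathcal C|\le m$ and $\ln(\Phi L)=O(L)$. Add *padding* voters, who approve exactly the defaults, until there are
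$$
n=\lceil(1+c/L)\,n_1/\eta\rceil
$$
voters in total. Every voter has positive utility under $\pi$. Since $\Phi=\Lambda^2\Delta/\eta$, we have
$$
\ln n=2\ln\Lambda+O(\ln m),\qquad\ln m=O(\ln\ln n). \tag{8}
$$

Suppose the formula is unsatisfiable. A padding voter already has utility $1$, so any coalition containing one has deviation value at most $1$. A coalition $S$ of sampled voters with minimum score $t$ has value $|S|t/(\eta n)$. By Lemmas C.6 and C.7, with probability $1-o(1)$, all these values are at most $(1+c/L)n_1/(\eta n)\le1$. Hence $\mathrm{Dev}_{z_0}=1$.

Suppose the formula is satisfiable, and take $x$ and $t$ from Lemma C.5. The expected number of sampled voters with score at least $t$ is at least $n_1/\Lambda\ge m^2$. By Chebyshev's inequality, with probability $1-o(1)$, their number is at least $1-1/L$ times its expectation. By (8), this coalition gives
$$
\mathrm{Dev}_{z_0}\ge(1-O(1/L))\,(\ln\Lambda-O(\ln m))\ge\tfrac12\ln n-O(\ln\ln n).
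$$

All sampling probabilities are rational, so truncated rejection sampling implements them with total failure probability $o(1)$. The election is constructed in time $2^{O(m^{0.925})}\le2^{O(\nu^{0.95})}$. Running a polynomial-time certificate on it takes time of the same form and separates the two cases. □
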